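# The Exact Parameter Range and Two Sharp Hölder Thresholds of a Modified Scaled Spectral-Conjugate Gradient Algorithm for Monotone Operator Equations

Claude

*Autonomous unpublished manuscript*

Abubakar et al. proved that their scaled three-term projection algorithm converges on monotone Lipschitz equations when its parameters satisfy $1<\mu_1\le2$ and $\mu_2\ge0$. This paper finds the limits of that result for solvable convex constrained problems in $\mathbf R^n$. We determine all real pairs $(\mu_1,\mu_2)$ that guarantee convergence in each of four classes of operators: monotone or uniformly monotone, and continuous or Lipschitz. On the edge $\mu_1=1$, $\mu_2>0$, monotonicity and continuity suffice, although sufficient descent can fail. At the corner $(1,0)$, convergence to a solution is guaranteed exactly for Hölder exponents above $1/2$, and we obtain the best bound on the limiting residual at exponent $1/2$. In the original parameter range, bounded search directions are guaranteed exactly for Hölder exponents at least $2/3$.

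## 1. Introduction

We are concerned with the problem

$$F(x)=0,\quad x\in\mathscr C,\tag{1}$$

where $F\colon\mathbf R^n\to\mathbf R^n$ is continuous and monotone, $\mathscr C$ is closed and convex, and a solution exists.

Large problems of this form are often treated by combining an inexpensive search direction with the hyperplane projection of Solodov and Svaiter [1]. Li and Zheng [2] did this with the scaled three-term directions of Bojari and Eslahchi [3] and obtained convergence for uniformly monotone operators. Abubakar et al. [4] inserted a safeguard of the kind used in [5, 6]. Their algorithm, PSTDF, converges for monotone Lipschitz operators when $1<\mu_1\le2$ and $\mu_2\ge0$. The proof rests on sufficient descent and on boundedness of the directions. Ou and Li [7] later gave a unified analysis of projection methods with sufficient descent directions. Ibrahim et al. [8] and Hamiss et al. [9] dispensed with Lipschitz continuity for other directions, again under sufficient descent. These works give sufficient conditions and do not say where PSTDF ceases to work.

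In this work, we locate that boundary. Define

$$\underline\mu(\mu_2)=\begin{cases}1,&\mu_2\ge0,\\ 1+\mu_2^2/4,&-2\le\mu_2\le0,\\ -\mu_2,&\mu_2\le-2,\end{cases}$$

$$\Omega=\{\mu_1>\underline\mu(\mu_2)\}\cup\{\mu_1=1,\ \mu_2>0\},\qquad \mathcal R=\{\mu_1=-\mu_2\ge2\}.$$

For every choice of the line search parameters, we prove the following.

1. On $\Omega$, the algorithm solves every problem (1).
2. On the ray $\mathcal R$, it solves every uniformly monotone problem (1), but can converge to a nonsolution of a smooth strictly monotone one.
3. At $(1,0)$, the iterates always converge to a point $\bar x$ with $\|F(\bar x)\|\le\varphi^{-5}\vartheta K^2$. Here $\varphi$ is the golden ratio, $\vartheta$ is the initial trial stepsize, and $K$ is the pointwise $1/2$-Hölder constant of $F$ at $\bar x$. Equality can hold with $F(\bar x)\neq0$.
4. For every other pair, the algorithm fails on a smooth, Lipschitz, uniformly monotone problem in dimension at most two.
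5. For $\mu_1>1$ and $\mu_2\ge0$, the directions are bounded on all $\nu$-Hölder problems (1) if and only if $\nu\ge2/3$.

Where sufficient descent holds, the removal of Lipschitz continuity is in the spirit of [8, 9]. To our knowledge, the boundary cases, the converses and the two thresholds are new. The device of prescribing a trajectory and then fitting a function to it is due to Powell [10], and was recently used for the DFP method in [11]. Lemma 3 adapts the automatic restart argument for Polak–Ribière-type methods [12].

Notations: $\|\cdot\|$ is the Euclidean norm, $F_k=F(x_k)$, $a_+=\max\{a,0\}$, $\varphi=(1+\sqrt5)/2$, and $P_{\mathscr C}$ is the projection onto $\mathscr C$. An operator is *uniformly monotone* if $(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2$ for some $m>0$ and all $x,x'$. It is *$\nu$-Hölder*, $0<\nu\le1$, if it is Hölder continuous with exponent $\nu$ on bounded sets.

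## 2. Motivation and Algorithm

The directions of [4] are $d_0=-F_0$ and

$$d_{k+1}=-\mu_1F_{k+1}+\frac{\mu_1F_{k+1}^Ty_k-\tilde c_k\|y_k\|^2-\mu_2F_{k+1}^Td_k}{d_k^Tw_k}\,d_k+(2-\mu_1)\tilde c_ky_k,\tag{2}$$

where

$$y_k=F_{k+1}-F_k,\qquad \tilde c_k=\frac{F_{k+1}^Td_k}{d_k^Tw_k},\qquad w_k=y_k+\Big(1+\frac{(-d_k^Ty_k)_+}{\|d_k\|^2}\Big)d_k .$$

Formula (2) is PSTDF2, and its case $\mu_2=0$ is PSTDF1. We allow arbitrary real $\mu_1,\mu_2$. Put

$$\delta_k=\|d_k\|,\quad e_k=d_k/\delta_k,\quad q_k=-F_k^Td_k,\quad g_k=F_{k+1}^Te_k,$$

$$\theta_k=\frac{\delta_k}{\delta_k+(y_k^Te_k)_+}\in(0,1],\qquad p_k=\frac{y_k}{\delta_k+(y_k^Te_k)_+},\qquad v_k=F_{k+1}-g_kp_k.$$

Since $d_k^Tw_k=\delta_k^2+(d_k^Ty_k)_+$, formula (2) becomes

$$d_{k+1}=-\mu_1F_{k+1}+(2-\mu_1)g_kp_k+\big(\mu_1F_{k+1}^Tp_k-g_k\|p_k\|^2-\mu_2\theta_kg_k\big)e_k.\tag{3}$$

The analysis is governed by the polynomial

$$Q(\theta)=\theta^2+\mu_2\theta+\mu_1-1,\qquad\text{for which}\quad\min_{[0,1]}Q=\mu_1-\underline\mu(\mu_2).\tag{4}$$

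*Remark 1.* The value $\mu_1=1$, excluded in [4], gives

$$d_{k+1}=-\big[(I-p_ke_k^T)^T(I-p_ke_k^T)+\mu_2\theta_ke_ke_k^T\big]F_{k+1},$$

a safeguarded direction of memoryless BFGS form. The descent constant $\mu_1-1$ of [4] vanishes there.

*Assumption 1.* The set $\mathscr C$ is closed and convex and contains a zero $x^*$ of $F$.

*Assumption 2.* The operator $F$ is continuous and monotone on $\mathbf R^n$.

**Algorithm 1** (PSTDF [4], with zero tolerance).

**Input.** $x_0\in\mathscr C$, $\vartheta>0$, $0<\rho<1$, $t>0$, $\mu_1,\mu_2\in\mathbf R$, and $k=0$.

**Step 1.** Stop if $F_k=0$. Otherwise form $d_k$ as above.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{\vartheta\rho^i:i=0,1,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge t\alpha\|d_k\|^2.\tag{5}$$

**Step 3.** Set $z_k=x_k+\alpha_kd_k$ and

$$x_{k+1}=P_{\mathscr C}[x_k-\eta_kF(z_k)],\qquad \eta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

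Increase $k$ by one and return to Step 1.

If $q_k>0$, continuity makes Step 2 finite, and (5) gives $F(z_k)\ne0$ and $\eta_k>0$. If $q_k\le0$ while $F_k\neq0$, we say that the algorithm *breaks down*. Indeed, either $d_k=0$ and (2) is undefined, or monotonicity makes (5) false for every $\alpha>0$. The algorithm *succeeds* if it does not break down and either stops at a solution or converges to one.

## 3. Theoretical Results

Assumptions 1 and 2 are in force throughout this section. We first refine the descent computation of [4]. The superscript $\perp$ denotes the component orthogonal to $e_k$.

**Lemma 1.** *If $d_k\ne0$, then*

$$q_{k+1}=(\mu_1-1)\|F_{k+1}\|^2+\|v_k\|^2+\mu_2\theta_kg_k^2.\tag{6}$$

*Moreover:*

*(i) $q_{k+1}\ge(\mu_1-\underline\mu(\mu_2))\|F_{k+1}\|^2$.*

*(ii) If $\mu_1=1$ and $\mu_2\ge0$, then $q_{k+1}\ge(\theta_k^2+\mu_2\theta_k)g_k^2$, and $q_{k+1}>0$ unless $F_{k+1}=0$.*

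*(iii) On $\mathcal R$, $q_{k+1}\ge\max\{\|F_{k+1}^\perp\|^2,\ g_k^2\|p_k\|^2/2\}$.*

*Proof.* Taking the inner product of (3) with $-F_{k+1}$ gives (6). With $\pi=p_k^Te_k$, it reads

$$q_{k+1}=(\mu_1-1)\|F_{k+1}^\perp\|^2+\|F_{k+1}^\perp-g_kp_k^\perp\|^2+Eg_k^2,\qquad E=\mu_1-1+(1-\pi)^2+\mu_2\theta_k.$$

If $\pi\ge0$, then $\pi=1-\theta_k$ and $E=Q(\theta_k)$. If $\pi<0$, then $\theta_k=1$ and $E=Q(1)+2|\pi|+\pi^2$. Thus $E\ge Q(\theta_k)$. Since $\mu_1-1=Q(0)$, part (i) follows from (4). Part (ii) follows as well, because there $g_k=0$ gives $q_{k+1}=\|F_{k+1}\|^2$.

On $\mathcal R$ we have $Q(\theta)=(1-\theta)(\mu_1-1-\theta)\ge(1-\theta)^2$ on $[0,1]$, so $E\ge\pi^2$ in both cases. Part (iii) now follows from $\mu_1-1\ge1$ and $\|a\|^2+\|a-b\|^2\ge\|b\|^2/2$. □

The next lemma is the standard argument of [1]. Write $s_k=\alpha_k\delta_k=\|z_k-x_k\|$.

**Lemma 2.** *At every iteration with $q_k>0$,*

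$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\eta_k^2\|F(z_k)\|^2-2\eta_kF(z_k)^T(z_k-x^*),\tag{7}$$

$$\|x_{k+1}-x_k\|\le s_k\le\min\{\vartheta\delta_k,\ \|F_k\|/t\}.\tag{8}$$

*On an infinite run, $\{x_k\}$ is bounded, $s_k\to0$ and $y_k\to0$. Either $\{x_k\}$ converges to a solution or $\inf_k\|F_k\|>0$.*

*Proof.* Nonexpansiveness of $P_{\mathscr C}$ gives (7) and $\|x_{k+1}-x_k\|\le\eta_k\|F(z_k)\|\le s_k$. By (5) and monotonicity,

$$ts_k^2\le F(z_k)^T(x_k-z_k)\le F_k^T(x_k-z_k)\le\|F_k\|s_k,$$

which completes (8). Since $F(z_k)^T(z_k-x^*)\ge0$, inequalities (7) and (8) show that $\{x_k\}$ and $\{z_k\}$ are bounded and that $\eta_k\|F(z_k)\|\to0$. Hence $ts_k^2\le\eta_k\|F(z_k)\|^2\to0$, and $y_k\to0$ by uniform continuity on bounded sets.

If $\inf_k\|F_k\|=0$, some cluster point solves (1). Applying (7) to that point shows that the whole sequence converges to it. □

We say that an infinite run *stalls* if $\inf_k\|F_k\|>0$.

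**Lemma 3.** *If $\mu_1>0$ and the run stalls, then $\delta_k\to0$ and $q_k\to0$.*

*Proof.* Let $a_k=q_k/\delta_k=-F_k^Te_k>0$. If $\alpha_k<\vartheta$, the stepsize $\alpha_k/\rho$ was rejected, so

$$a_k\le\|F(x_k+\rho^{-1}s_ke_k)-F_k\|+ts_k/\rho=o(1).\tag{9}$$

If $\alpha_k=\vartheta$, then $\delta_k=s_k/\vartheta$. Therefore $\min\{\delta_k,a_k\}\to0$.

Suppose $\delta_k$ is bounded away from zero along a subsequence. Along it, $a_k\to0$, $p_k\to0$ and $g_k=y_k^Te_k-a_k\to0$. By (3), $d_{k+1}=-\mu_1F_{k+1}+o(1)$. Then both $\delta_{k+1}$ and $a_{k+1}$ stay away from zero, a contradiction. Finally, $q_k\le\|F_k\|\delta_k$. □

**Lemma 4.** *Suppose $\mu_1=1$, $\mu_2\ge0$ and the run stalls. Then, for large $k$, we have $y_k\ne0$ and*

$$\theta_k|g_k|=(1+o(1))\frac{\delta_k\|F_{k+1}\|}{\|y_k\|},\qquad \delta_k|g_k|\ge(1-o(1))q_k,\tag{10}$$

$$\|F_k\|-\|F_{k+1}\|\ge(1-o(1))\|y_k\|.\tag{11}$$

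*Proof.* By Lemma 3 and (6), $v_k\to0$. Thus $g_kp_k=F_{k+1}-v_k$ is nonzero for large $k$, and taking norms yields

$$\delta_k+(y_k^Te_k)_+=\frac{|g_k|\,\|y_k\|}{\|F_{k+1}-v_k\|}=o(|g_k|).$$

This gives the first relation in (10). Also $g_k+a_k=y_k^Te_k\le o(|g_k|)$ with $a_k>0$. Hence $g_k<0$ and $a_k\le(1+o(1))|g_k|$, which is the second relation.

Because $g_k<0$, the vector $-y_k$ is a positive multiple of $F_{k+1}-v_k$. Its angle with $F_{k+1}$ therefore tends to zero, and

$$\|F_k\|\ge\frac{(F_{k+1}-y_k)^TF_{k+1}}{\|F_{k+1}\|}=\|F_{k+1}\|+(1-o(1))\|y_k\|.\qquad\square$$

The golden ratio enters through the following inequality.

**Lemma 5.** *Let $r_j>0$ and $r_j\to0$, and suppose that $A_k=\sum_{j\ge k}r_j^2/r_{j+1}$ is finite. With $B_k=\sum_{j\ge k}r_j^2$,*

$$\liminf_{k\to\infty}B_k/A_k^2\le\varphi^{-5}.$$

*Proof.* From $r_j^2/r_{j+1}\ge2r_j-r_{j+1}$ we get $A_k\ge\sum_{j\ge k}r_j$. Hence $\tau_k=r_k/A_k$ and $\beta_k=B_k/A_k^2$ lie in $(0,1]$. With $\xi_k=A_{k+1}/A_k\in(0,1)$, the definitions give

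$$\tau_k^2=\xi_k(1-\xi_k)\tau_{k+1},\qquad \beta_k=\tau_k^2+\xi_k^2\beta_{k+1}.$$

On $(0,1)$, the function $\xi^2(1-\xi)/(1+\xi)$ has maximum $\varphi^{-5}$, attained at $\xi=1/\varphi$. Consequently,

$$2\tau_k^2\le\xi_k^2(1-\xi_k)^2+\tau_{k+1}^2\le\varphi^{-5}(1-\xi_k^2)+\tau_{k+1}^2.$$

Since $(1-\xi_k^2)\beta_{k+1}=\beta_{k+1}-\beta_k+\tau_k^2$, we obtain

$$(1-\xi_k^2)(\beta_{k+1}-\varphi^{-5})\le(\beta_{k+1}+\tau_{k+1}^2)-(\beta_k+\tau_k^2).$$

The partial sums of the left side are therefore at most $2$. But $A_k\to0$ forces $\sum_k(1-\xi_k^2)=\infty$, and the assertion follows. □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 succeeds if*

*(i) $(\mu_1,\mu_2)\in\Omega$, or*

*(ii) $(\mu_1,\mu_2)\in\mathcal R$ and $F$ is uniformly monotone.*

*Proof.* (i) Lemma 1 excludes breakdown. Suppose the run stalls, so that $q_k\to0$. If $\mu_1>\underline\mu(\mu_2)$, this contradicts Lemma 1(i). If $\mu_1=1$ and $\mu_2>0$, Lemma 1(ii) and (10) give

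$$q_{k+1}\ge\mu_2\theta_kg_k^2\ge(1-o(1))\,\mu_2\frac{\|F_{k+1}\|}{\|y_k\|}\,q_k.$$

Hence $q_{k+1}/q_k\to\infty$, which again contradicts $q_k\to0$.

(ii) If $q_k>0$, then $x_{k+1}\ne x_k$ by (7). Thus $y_k\ne0$, and Lemma 1(iii) excludes breakdown at the next iteration.

Suppose the run stalls. Lemmas 3 and 1(iii) give $F_{k+1}^\perp\to0$. So $|g_k|$ is eventually bounded away from zero, and Lemma 1(iii) gives $p_k\to0$. Since $a_k=|g_k|+o(1)$, inequality (9) shows that $\alpha_k=\vartheta$ for large $k$.

Let $c,c',c''$ denote positive constants. From $F(z_k)-F_k\to0$ we get, for large $k$,

$$\eta_k=\frac{\vartheta\delta_k(a_k+o(1))}{\|F(z_k)\|^2}\ge c\delta_k,$$

and $z_k$ stays away from $x^*$. By (7) and uniform monotonicity,

$$2\|x_0-x^*\|\,\|x_{k+1}-x_k\|\ge\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge2m\eta_k\|z_k-x^*\|^2\ge c'\delta_k.$$

Hence $\|y_k\|\ge m\|x_{k+1}-x_k\|\ge c''\delta_k$. Then $\|p_k\|\ge\|y_k\|/(\delta_k+\|y_k\|)$ stays away from zero, a contradiction. □

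**Theorem 2.** *Let Assumptions 1 and 2 hold and $(\mu_1,\mu_2)=(1,0)$. Algorithm 1 does not break down. It either stops at a solution or converges to a point $\bar x\in\mathscr C$ with*

$$\|F(\bar x)\|\le\varphi^{-5}\vartheta K^2,\qquad K=\limsup_{x\to\bar x}\frac{\|F(x)-F(\bar x)\|}{\|x-\bar x\|^{1/2}}\in[0,\infty].\tag{12}$$

*In particular, it succeeds if $F$ is $\nu$-Hölder with $\nu>1/2$.*

*Proof.* By Lemmas 1(ii) and 2, only a stalling run needs to be considered. By (11), $\|F_k\|$ eventually decreases to some $c>0$, and $\sum\|y_k\|<\infty$. Since $\theta_k|g_k|\le\|F_{k+1}\|$, relation (10) gives $\delta_k\le(1+o(1))\|y_k\|$. Thus $\sum\delta_k<\infty$. By (8), $x_k$ converges to some $\bar x\in\mathscr C$, and $\|F(\bar x)\|=c$.

Lemma 1(ii) gives $\|F_{k+1}\|\delta_{k+1}\ge q_{k+1}\ge\theta_k^2g_k^2$. Combining this with (10),

$$\|y_k\|\ge(1-o(1))\sqrt c\;\delta_k/\sqrt{\delta_{k+1}}.$$

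Hence Lemma 5 applies to $r_k=\sqrt{\delta_k}$. Moreover, $\|x_k-\bar x\|\le\vartheta B_k$ by (8). We may assume $K<\infty$. Summing (11), we find

$$(1-o(1))\sqrt c\,A_k\le\|F_k\|-c\le\|F_k-F(\bar x)\|\le(K+o(1))\sqrt{\vartheta B_k}.$$

Lemma 5 now yields (12). If $F$ is $\nu$-Hölder with $\nu>1/2$, then $K=0$. □

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mu_1>\underline\mu(\mu_2)$, and let $F$ be $\nu$-Hölder. Along every run,*

$$\|d_{k+1}\|=O(\|F_k\|^{3\nu-2}).$$

*In particular, the directions are bounded if $\nu\ge2/3$.*

*Proof.* The iterates and residuals are bounded. By (8), $\|y_k\|$ and $\|F_{k+1}\|$ are therefore $O(\|F_k\|^\nu)$. By Lemma 1(i), $\delta_k$ is at least a fixed positive multiple of $\|F_k\|$. Hence $1+\|p_k\|=O(\|F_k\|^{\nu-1})$. Finally, (3) gives $\|d_{k+1}\|=O(\|F_{k+1}\|(1+\|p_k\|)^2)$. □

## 4. Counterexamples on Monotone Operator Equations

We now show that Theorems 1–3 are sharp. The parameters $\vartheta,\rho,t$ are arbitrary and fixed.

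We begin with $\mathscr C=\mathbf R$ and an increasing $F$. If $F_k>0$ and $d_k=-H_kF_k$ with $H_k>0$, then (5) reads

$$F(x_k-\alpha H_kF_k)\ge t\alpha H_kF_k.\tag{13}$$

Also $x_{k+1}=z_k$, and (3) gives $d_{k+1}=-H_{k+1}F_{k+1}$ with

$$H_{k+1}=Q(\theta_k),\qquad\theta_k=\frac1{1+\alpha_k\sigma_k},\qquad\sigma_k=\frac{F_k-F_{k+1}}{x_k-x_{k+1}}.\tag{14}$$

Call a finite or infinite list $\theta_0,\theta_1,\ldots\in(0,1)$ *admissible* if, with $H_0=1$,

$$H_{k+1}:=Q(\theta_k)>0\quad\text{and}\quad\varepsilon_k:=H_k(1/\theta_k-1)<1\quad\text{for every }k.$$

**Lemma 6.** *Given an admissible list and $x_0\in\mathbf R$, let $\alpha_k$ be the largest $\vartheta\rho^i$ with $t\alpha_kH_k\le1-\varepsilon_k$. Set*

$$f_0=1,\qquad f_{k+1}=(1-\varepsilon_k)f_k,\qquad x_{k+1}=x_k-\alpha_kH_kf_k.$$

*For every continuous increasing $F$ with $F(x_k)=f_k$, Algorithm 1 produces these iterates and stepsizes, with $d_k=-H_kf_k$.*

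*Proof.* We use induction on $k$. The stepsize $\alpha_k$ satisfies (13). For a larger trial stepsize $\alpha$, the left side of (13) is at most $f_{k+1}<t\alpha H_kf_k$, so $\alpha$ is rejected. Finally, $\alpha_k\sigma_k=\varepsilon_k/H_k=1/\theta_k-1$, in agreement with (14). □

At $(\mu_1,\mu_2)=(1,0)$, the following infinite list is admissible:

$$\theta_k=\varphi^{-k-1},\qquad H_k=\varphi^{-2k},\qquad\varepsilon_k=\varphi^{1-k}-\varphi^{-2k}.\tag{15}$$

**Theorem 4.** *In each case below there are an operator $F\colon\mathbf R\to\mathbf R$ with a zero and an open interval of starting points from which Algorithm 1 has $q_k>0$ for all $k$ and converges to a nonsolution.*

*(i) $(\mu_1,\mu_2)=(1,0)$, with $F$ uniformly monotone and $1/2$-Hölder.*

*(ii) $(\mu_1,\mu_2)\in\mathcal R$, with $F$ smooth, Lipschitz and strictly increasing.*

*(iii) $Q$ has a zero in $(0,1)$, $Q(1)>0$ and $\mu_2\le1$, with $F$ smooth, Lipschitz and uniformly monotone.*

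*Proof.* We first find admissible lists $\theta_0,\dots,\theta_{N-1}$ with $H_N$ arbitrarily small. In (i), truncate (15). In (ii), take $N=1$ and $\theta_0$ near $1$.

In (iii), let $\theta_*$ be the largest zero of $Q$ in $(0,1)$. On $(\theta_*,1]$,

$$0<Q(\theta)=\theta^2-\theta_*^2+\mu_2(\theta-\theta_*)\le\theta^2+\theta,$$

and so $Q(\theta)(1/\theta-1)\le1-\theta_*^2$. Start with $\theta_0\in(\max\{1/2,\theta_*\},1)$ and decrease towards $\theta_*$ in sufficiently small steps. By uniform continuity, $\varepsilon_k=Q(\theta_{k-1})(1/\theta_k-1)$ stays below $1$, and $H_N$ can be made as small as we wish.

Perturbing $\theta_0,\dots,\theta_{N-1}$ slightly, one after another, we may also assume that $t\alpha_kH_k<1-\varepsilon_k$ for all $k<N$. Translate the points of Lemma 6 so that $x_N=r:=4\vartheta H_Nf_N$. Define

$$\psi(x)=\begin{cases}\sqrt{32f_Nx/\vartheta}&\text{in (i)},\\ \kappa x^3&\text{in (ii)},\\ \sigma_*x-\kappa x^3,\quad\sigma_*=(1/\theta_*-1)/\vartheta,&\text{in (iii)}.\end{cases}$$

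Choose first $H_N$ and then $\kappa>0$ small. We then have $tr\le f_N/2$, $\psi(2r)\le f_N/2$, and $\psi'>0$ on $(0,2r]$. Moreover, for $0<x<x'\le2r$, the slope $\sigma$ of $\psi$ between $x$ and $x'$ satisfies

$$0<Q\Big(\frac1{1+\vartheta\sigma}\Big)\le\frac{x'}{8\vartheta f_N}.\tag{16}$$

In (i), this follows from $Q(\theta)=\theta^2$ and $\sigma^2\ge8f_N/(\vartheta x')$. In (ii) and (iii), the argument of $Q$ lies within $3\vartheta\kappa x'^2$ of the zero $1$, respectively $\theta_*$, on the side where $Q$ is positive. Thus (16) holds for small $\kappa$.

Put $F(x)=f_N+\psi(x)-\psi(r)$ on $[0,r']$, where $r'\in(r,2r)$ is so close to $r$ that $r'<x_{N-1}$ and $F(r')<f_{N-1}$. On this interval, $f_N/2\le F\le2f_N$. Extend $F$ increasingly through the finitely many points $(x_k,f_k)$, with positive derivative, and make it affine with positive slope near $\pm\infty$. In (i), take it affine to the left of $0$. In (ii) and (iii), take the extension smooth. Then $F$ has a zero and the stated regularity.

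Suppose that

$$0<x_k<r',\qquad0<\vartheta H_kF_k<x_k/2.\tag{17}$$

The first trial point lies in $(x_k/2,x_k)$. It passes (13), because $t\vartheta H_kF_k<tr\le f_N/2$. By (14) and (16),

$$0<\vartheta H_{k+1}F_{k+1}\le x_k/4<x_{k+1}/2.$$

So (17) propagates. It holds at $k=N$, and hence the iterates decrease to a point where $F\ge f_N/2$.

All line search tests in the first $N$ iterations are decided by strict inequalities. Therefore (17) also holds at $k=N$ for all nearby starting points. □

Since every direction in these runs is a descent direction, restarting on loss of descent would not repair them.

**Theorem 5.** *Algorithm 1 breaks down at $k=1$ on some unconstrained, linear, uniformly monotone problem in dimension at most two if*

*(i) $\mu_1<1$, or*

*(ii) $Q(1)\le0$ and $Q(\theta_*)\le0$ for some $\theta_*\in(0,1)$.*

*Proof.* (i) For $M\ge1$, the operator

$$F(x)=\begin{pmatrix}1&M\\-1&M^2\end{pmatrix}x$$

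is uniformly monotone. Choose $x_0$ with $F_0=(-1,0)^T$, so that $d_0=e_0=(1,0)^T$. Then $F(x_0+\alpha d_0)=(\alpha-1,-\alpha)^T$. Hence $\alpha_0<1$, and $x_1-x_0=\eta_0(1-\alpha_0,\alpha_0)^T$ has positive entries that do not depend on $M$.

As $M\to\infty$, it follows that $y_0^Te_0\to\infty$ and $\theta_0\to0$. From $y_0=F_1+e_0$ we get $\theta_0=1/(2+g_0)$ and $v_0=\theta_0(2F_1-g_0e_0)$. By (6), for large $M$,

$$q_1\le(\mu_1-1+4\theta_0^2+|\mu_2|\theta_0)\|F_1\|^2<0.$$

(ii) By strict convexity, $Q<0$ on $(\theta_*,1)$. Take $x_0=1$ and $F(x)=\sigma x$ with $0<\vartheta\sigma<1/\theta_*-1$. Then (14) gives $H_1<0$. □

**Corollary 1.** *For each class in Table 1, Algorithm 1 succeeds on all solvable problems of that class, in all dimensions and from all $x_0\in\mathscr C$, if and only if $(\mu_1,\mu_2)$ lies in the indicated set.*

Table 1: Exact parameter ranges.

| Regularity of $F$ | Monotone | Uniformly monotone |
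|---|---|---|
| Continuous, or $\nu$-Hölder for a fixed $\nu\le1/2$ | $\Omega$ | $\Omega\cup\mathcal R$ |
| Lipschitz, or $\nu$-Hölder for a fixed $\nu>1/2$ | $\Omega\cup\{(1,0)\}$ | $\Omega\cup\mathcal R\cup\{(1,0)\}$ |

*Proof.* Theorems 1 and 2 give sufficiency. Theorem 4(i) excludes $(1,0)$ from the first row, and Theorem 4(ii) excludes $\mathcal R$ from the monotone column.

A pair outside $\Omega\cup\mathcal R\cup\{(1,0)\}$ has either $\mu_1<\underline\mu(\mu_2)$, or $\mu_1=\underline\mu(\mu_2)$ with $-2<\mu_2<0$. In both cases $Q\le0$ somewhere in $(0,1)$. If $\mu_1<1$ or $Q(1)\le0$, Theorem 5 applies. Otherwise $\mu_1\geq1$ forces $\mu_2<0$, and Theorem 4(iii) applies. □

**Theorem 6.** *For $(\mu_1,\mu_2)=(1,0)$, equality holds in (12), with $F(\bar x)\neq0$, for some starting point and some uniformly monotone $1/2$-Hölder operator on $\mathbf R$.*

*Proof.* Apply Lemma 6 to (15). Since $\sum\varepsilon_k<\infty$, the values $f_k$ decrease to some $c>0$. Also $\alpha_k=\vartheta$ for large $k$, and after a translation $x_k\downarrow0$. Summing geometric series gives

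$$x_k\sim\vartheta c\,\varphi^{1-2k},\qquad f_k-c\sim c\,\varphi^{3-k}.$$

Interpolate the points $(x_k,f_k)$ linearly, put $F(0)=c$, and continue with slope $1$ outside $[0,x_0]$.

The slope on $[x_{k+1},x_k]$ is $(\varphi^{k+1}-1)/\alpha_k$. It is bounded below by a positive constant and is $O(x_k^{-1/2})$. Thus $F$ is uniformly monotone, and $F'(x)=O(x^{-1/2})$ almost everywhere on $(0,x_0)$ shows that it is $1/2$-Hölder. By concavity of the square root, the upper limit defining $K$ at $0$ is attained along the nodes. Hence

$$K^2=\lim_{k\to\infty}(f_k-c)^2/x_k=\varphi^5c/\vartheta.\qquad\square$$

*Remark 2.* Sufficient descent can indeed fail on the edge covered by Theorem 1(i). Let $\mu_1=1$, $0<\mu_2<1$ and $(1+\mu_2)^2/4<\varepsilon<1$. The list $\theta_k=H_k/(H_k+\varepsilon)$ is admissible, with $\varepsilon_k=\varepsilon$ and

$$H_{k+1}/H_k=(\theta_k+\mu_2)(1-\theta_k)/\varepsilon\le(1+\mu_2)^2/(4\varepsilon)<1.$$

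In Lemma 6, $x_k$ then converges and $f_k\to0$. Linear interpolation gives a solvable continuous monotone problem on which $q_k/\|F_k\|^2=H_k\to0$.

Our last example lies in the parameter range of [4] as well as beyond it.

**Theorem 7.** *Let $\mu_1>1$, $\mu_2\ge0$ and $0<\nu<2/3$. There are a compact convex set $\mathscr C\subset\mathbf R^3$, a uniformly monotone $\nu$-Hölder operator $F$ and a point $x_0\in\mathscr C$ for which Algorithm 1 converges to the solution while $\sup_k\|d_k\|=\infty$.*

*Proof.* Choose $\gamma\in(0,1)$ with $\omega:=\nu(1+\gamma)+\gamma<2/3$. Let

$$\mathscr C=\{(u,w,0):u\ge0,\ u^{1+\gamma}\le w\le u\},\qquad x_0=(1,1,0),$$

and let $\Gamma$ be the arc of $\mathscr C$ where $w=u^{1+\gamma}$. For small $\lambda>0$, define

$$A(u,w,z)=\lambda(u,\ u+w,\ u+z).$$

Then $\|A\|\le3\lambda$ and $x^TAx\ge\lambda\|x\|^2/4$. Call an operator $G$ *regular* if it is Lipschitz, uniformly monotone and equal to $A$ near $0$.

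*Step 1: the run for a regular $G$ is infinite.* We have $G(z_k)^Tz_k>0$, so $0<\eta_k\|G(z_k)\|^2<G(z_k)^Tx_k$. By the Cauchy–Schwarz inequality, $(x_k-\eta_kG(z_k))^Tx_k>0$. Since $x_k\in\mathscr C$, the projection $x_{k+1}$ cannot be $0$. By Theorem 1 and Lemma 2, $x_k\to0$ and $z_k\to0$.

*Step 2: the run eventually follows $\Gamma$.* In this step $k$ is large and $F_k=G(x_k)=Ax_k$. The constants in $O(\cdot)$ and $\asymp$ depend only on the parameters of the algorithm.

By (8), $\|y_k\|\le3\lambda\vartheta\delta_k$. Thus $\|p_k\|$ and $1-\theta_k$ are $O(\lambda)$, and (3) gives

$$d_{k+1}=-(\mu_1F_{k+1}+\mu_2g_ke_k)+O(\lambda)\|F_{k+1}\|.\tag{18}$$

Together with Lemma 1(i), this yields $\delta_k\asymp\|F_k\|$ and $q_k\asymp\|F_k\|^2$. In particular, all trial points eventually lie where $G=A$. A rejection of $\alpha_k/\rho$ implies $q_k<(3\lambda+t)\alpha_k\delta_k^2/\rho$, so $\alpha_k\asymp1$. Both $G(z_k)$ and $F_{k+1}$ differ from $F_k$ by $O(\lambda)\|F_k\|$. For small $\lambda$ it follows that $\eta_k\asymp1$.

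Let $S_k$ be the sine of the acute angle between $d_k$ and $-F_k$. The vector in parentheses in (18) has norm at least $\max\{\mu_1\|F_{k+1}\|,(\mu_1+\mu_2)|g_k|\}$. Its component orthogonal to $F_{k+1}$ has norm at most $\mu_2|g_k|(S_k+O(\lambda))$. Hence

$$S_{k+1}\le\frac{\mu_2}{\mu_1+\mu_2}S_k+O(\lambda),$$

and eventually $e_k=-F_k/\|F_k\|+O(\lambda)$.

Write $x_k=u_k(1,\zeta_k,0)$ with $0<\zeta_k\le1$, so that $F_k=\lambda u_k(1,1+\zeta_k,1)$. The first two coordinates of $x_k-\eta_kG(z_k)$ are

$$\tilde u=u_k(1-\kappa_k),\qquad\tilde w=u_k\big(\zeta_k-\kappa_k(1+\zeta_k+O(\lambda))\big),\qquad\text{where }\kappa_k\asymp\lambda.$$

For small $\lambda$ we therefore have $\tilde w/\tilde u\le\zeta_k-\kappa_k/2$. If $(\tilde u,\tilde w,0)\in\mathscr C$, then $\zeta_{k+1}\le\zeta_k-\kappa_k/2$, which cannot happen for all large $k$.

Otherwise $\tilde w<\tilde u^{1+\gamma}$. The projection of $(\tilde u,\tilde w)$ onto $\{w\ge|u|^{1+\gamma}\}$ is then a boundary point with first coordinate in $(0,\tilde u)$. With third coordinate $0$, this point belongs to $\Gamma\subset\mathscr C$, so it equals $x_{k+1}$.

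Once $x_k\in\Gamma$ and $\zeta_k=u_k^\gamma<1/2$, this second case recurs, because $\tilde u^\gamma\ge\zeta_k(1-\kappa_k)>\zeta_k-\kappa_k/2$. In particular, $\zeta_k\to0$.

We now fix $\lambda$ small, independently of $G$. Using also (8), we have shown that there is $\kappa\in(0,1)$ such that each regular $G$ has an index $k_0$ with

$$x_k\in\Gamma,\qquad\frac{u_k}2\le u_{k+1}\le(1-\kappa)u_k,\qquad\delta_k=O(u_k),\qquad\Big\|e_k+\frac{(1,1,1)}{\sqrt3}\Big\|\le\frac1{50}\tag{19}$$

for all $k\ge k_0$.

*Step 3: a small perturbation creates a large direction.* Fix a regular $G$ and such a $k_0$. Let $\chi\colon\mathbf R^3\to[0,1]$ be Lipschitz, equal to $1$ near $0$, and zero at the finitely many nonzero iterates and trial points of the iterations $k<k_0$. For large $N>k_0$, put

$$u=u_{N+1},\qquad h=u^\omega,\qquad \mathbf n=((1+\gamma)u^\gamma,-1,2),\qquad\ell(x)=\mathbf n^T(x-x_{N+1}).$$

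Then $\|\mathbf n\|\le3$, and (19) gives $\mathbf n^Te_k\le-1/2$ for $k\ge k_0$. At the point of $\Gamma$ with first coordinate $su$,

$$\ell=-u^{1+\gamma}\Psi(s),\qquad\Psi(s)=s^{1+\gamma}-1-(1+\gamma)(s-1).$$

Let $2b=\min\{\Psi(0),\Psi(1/(1-\kappa))\}>0$. Since $\Psi$ increases on $[1,\infty)$, we have $\ell\le-2bu^{1+\gamma}$ at $0$ and at every point $x_k+\alpha d_k$ with $k_0\le k\le N$ and $\alpha\ge0$. Define

$$V(x)=h\min\Big\{1,\Big(1+\frac{\ell(x)}{bu^{1+\gamma}}\Big)_+\Big\}\,\mathbf n,\qquad W=\chi V.$$

The operator $V$ is monotone and $\|V\|\le3h$. Hence

$$(W(x)-W(x'))^T(x-x')\ge-3h\operatorname{Lip}(\chi)\|x-x'\|^2.$$

The supremum norm and the $\nu$-Hölder seminorm of $W$ are $O(hu^{-\nu(1+\gamma)})=O(u^\gamma)$, with constants independent of $N$. Also $W$ is Lipschitz and vanishes near $0$. So $G+W$ is regular for large $N$.

The perturbation vanishes at every point evaluated before $x_{N+1}$. The run for $G+W$ therefore has the same $x_0,\dots,x_{N+1}$ and $d_0,\dots,d_N$. In this run, both $F_{N+1}$ and $y_N$ equal $h\mathbf n+O(u)$, where $u=o(h)$. Thus, for large $N$,

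$$y_N^Te_N<0,\qquad|g_N|\ge h/3,\qquad\|p_N\|=\|y_N\|/\delta_N\ge ch/u\to\infty$$

with a constant $c>0$. By (3), for another constant $c'>0$,

$$\|d_{N+1}\|\ge|g_N|\|p_N\|^2-O(h\|p_N\|)\ge c'u^{3\omega-2}\to\infty\qquad(N\to\infty).$$

*Step 4: repetition.* Start from $G_0=A$ and construct $G_j=G_{j-1}+W_j$ by Step 3, taking $k_0>N_{j-1}+1$ when $j\ge2$. Choose $N_j$ so large that:

- the supremum norm and $\nu$-Hölder seminorm of $W_j$ are at most $2^{-j}$;
- the monotonicity constant decreases by at most $2^{-j}\lambda/8$;
- $\|d_{N_j+1}\|\ge j$.

Then $F=A+\sum_jW_j$ is $\nu$-Hölder, is uniformly monotone with constant $\lambda/8$, and satisfies $F(0)=0$. It agrees with $G_j$ at all points evaluated up to and including $x_{N_j+1}$. Hence its run has $\|d_{N_j+1}\|\ge j$ for every $j$. That run converges to $0$ by Theorem 1. □

## 5. Conclusions

In this paper, the parameter pairs for which PSTDF is guaranteed to converge on solvable problems were determined for four classes of operators. The classes differ only on the boundary of the parameter region. Uniform monotonicity adds exactly the ray $\mu_1=-\mu_2\ge2$, and Lipschitz continuity adds exactly the point $(1,0)$. At that point the critical Hölder exponent is $1/2$, and the residual bound $\varphi^{-5}\vartheta K^2$ is attained. In the original parameter range, the guarantee of bounded directions extends down to Hölder exponent $2/3$ and no further, while convergence holds for all continuous monotone operators with a feasible zero.

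## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Springer, 1998.

[2] Q. Li and B. Zheng, "Scaled three-term derivative-free methods for solving large-scale nonlinear monotone equations," *Numerical Algorithms*, vol. 87, 2021.

[3] S. Bojari and M. R. Eslahchi, "Two families of scaled three-term conjugate gradient methods with sufficient descent property for nonconvex optimization," *Numerical Algorithms*, vol. 83, no. 3, pp. 901–933, 2020.

[4] A. B. Abubakar, K. Muangchoo, A. H. Ibrahim, S. E. Fadugba, K. O. Aremu, and L. O. Jolaoso, "A modified scaled spectral-conjugate gradient-based algorithm for solving monotone operator equations," *Journal of Mathematics*, vol. 2021, Article ID 5549878, 2021.

[5] D.-H. Li and M. Fukushima, "A modified BFGS method and its global convergence in nonconvex minimization," *Journal of Computational and Applied Mathematics*, vol. 129, pp. 15–35, 2001.

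[6] J. Liu and Y. Feng, "A derivative-free iterative method for nonlinear monotone equations with convex constraints," *Numerical Algorithms*, vol. 82, no. 1, pp. 245–262, 2019.

[7] Y. Ou and L. Li, "A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations," *Numerical Algorithms*, vol. 93, 2023.

[8] A. H. Ibrahim, M. Alshahrani, and S. Al-Homidan, "Two classes of spectral three-term derivative-free method for solving nonlinear equations with application," *Numerical Algorithms*, vol. 96, 2024.

[9] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[10] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

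[11] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

[12] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.
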